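\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
  \newtheorem{thm}{Theorem}[section]
  \newtheorem{lem}[thm]{Lemma}
  \newtheorem{cor}[thm]{Corollary}
  \newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
  \newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\esup}{\operatornamewithlimits{ess.sup}}

\title{Max-plus Limits and the Dimension\\ of the Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fleming, Kaise and Sheu proved that certain risk-sensitive control
problems converge to problems with max-plus additive cost as the risk
parameter $\theta$ tends to infinity. This paper determines the speed
of convergence for scalar systems with additive control, additive
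noise, bounded Lipschitz data, and an integral cost which separates in
state and control. For every compact control set $U\subset[-1,1]$, the
worst-case error is given by the covering numbers of $U$, up to a factor
$\log\theta$. The best exponent of convergence is $2/(3+D)$, where $D$
is the upper Minkowski dimension of $U$. Thus it is $2/3$ for a finite
set and $1/2$ for an interval, and every value in between occurs. The
Hamiltonian need not be convex. A second example, with scalar noise and
a $C^1$ cost, shows that no exponent above $1/2$ is valid for finite
control sets in all state dimensions.
\end{abstract}

\section{Introduction}

Max-plus control problems serve as deterministic approximations to
stochastic control problems with small noise and large risk aversion.
Let $u(s)$ take values in a compact set $U$, and consider
\begin{equation}
 dX(s)=f(X(s),u(s))\,ds+\theta^{-1/2}\sigma(X(s),u(s))\,dW(s),
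 \quad X(t)=x\in\R^n,
\label{sde}
\end{equation}
with the risk-sensitive value function
\begin{equation}
 V_\theta(t,x)=\frac1\theta\log\inf_{u(\cdot)}
 E\left[\int_t^Te^{\theta l(X(s),u(s))}ds\right].
\label{Vth}
\end{equation}
The infimum is over progressively measurable controls. In the max-plus
problem, $\theta^{-1/2}dW$ is replaced by $v\,ds$ with $v\in L^2[t,T]$,
the state is denoted by $x(s)$, and
\begin{equation}
 V(t,x)=\inf_{\alpha\in\Gamma(t,T)}\sup_{v}
 \left\{\esup_{t\le s\le T}l(x(s),\alpha[v](s))
 -\frac12\int_t^T|v(s)|^2ds\right\}.
\label{V}
\end{equation}
Here $\Gamma(t,T)$ consists of the maps $\alpha$ into right-continuous
$U$-valued functions with left limits such that
$\alpha[v]=\alpha[\tilde v]$ on $[t,s]$ whenever $v=\tilde v$ a.e.\ on
$[t,s]$. Fleming, Kaise and Sheu \cite[Theorem 6.3]{FKS} proved that
\begin{equation}
 V_\theta\to V\quad\text{locally uniformly on }(0,T)\times\R^n
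\label{limit}
\end{equation}
if $f,\sigma,l$ are bounded $C^1$ functions with bounded first
derivatives. Their argument gives no rate. We ask how far \eqref{limit}
can be improved for a given control set $U$.

After a logarithmic transformation, \eqref{limit} is a vanishing
viscosity limit with viscosity $\eps=1/\theta$. Let us recall two cases
in which the rate of such limits is known.

\medskip
\noindent{\bf Case 1.} For general Hamiltonians and Lipschitz data, the
classical rate for the Cauchy problem is $\eps^{1/2}$ \cite{Fl64, CL84},
and this cannot be improved \cite{QSTY}.

\medskip
\noindent{\bf Case 2.} For quadratic or uniformly convex Hamiltonians,
under semiconcavity assumptions, the optimal rate is $\eps|\log\eps|$
\cite{CD, CG}.

\medskip
Intermediate powers occur for power-law Hamiltonians \cite{Pow}. See
also \cite{Adj}. They occur as well in $L^1$ estimates for piecewise
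smooth solutions of conservation laws with smooth nonconvex flux
\cite{TTX}. In \cite{Pow, TTX} the exponent reflects the order to which
the curvature of the Hamiltonian or flux degenerates.

In this paper we consider the scalar system
$dX=(b(X)+u)ds+\theta^{-1/2}dW$. The cost is the running maximum of an
integral cost $\int(q(X)+k(u))$ plus a terminal cost $G(X)$. This is the
kind of cost which arises in the $H$-infinity application of
\cite[Section 8]{FKS}. The Hamiltonian is
\begin{equation}
 \tfrac12p^2+b(x)p+q(x)+h(p),\qquad h(p)=\min_{u\in U}\{up+k(u)\}.
\label{ham}
\end{equation}
In general it is neither convex nor differentiable, and it may have
infinitely many corners. Let $U\subset[-1,1]$, let $N(\delta)$ be the
least number of closed intervals of length $\delta$ which cover $U$, and
put
\begin{equation}
 \delta_\theta=\min\{\delta>0\,;\,N(\delta)\le\theta\delta^3\}.
\label{scale}
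\end{equation}
Theorem \ref{upper} states that for bounded Lipschitz $b,q,G$,
continuous $k$ and $t\le T-1/\theta$,
\[
 |V_\theta(t,x)-V(t,x)|\le C\,\delta_\theta^2\log\theta .
\]
Theorem \ref{lower} gives one choice of data, the same for every $U$,
for which the error is at least $T\delta_\theta^2/4$ for all large
$\theta$. It follows that the best exponent of convergence is $2/(3+D)$,
where $D$ is the upper Minkowski dimension of $U$. For instance, it is
$2/3$ for a finite set, $4/7$ for $\{0,1,\frac12,\frac13,\dots\}$, and
$0.55\ldots$ for the middle-third Cantor set. Precise statements are in
Section 2.

In Section 3 we express $\partial V_\theta/\partial\theta$, after a
regularization, as an integral of the second space derivative against
an adjoint density. This is the nonlinear adjoint method of Evans
\cite{Ev}. The integral is estimated in Section 4. The estimate from
above uses the entropy of the adjoint density, an idea of Chaintron and
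Daudin \cite{CD}. Here the entropy is localized in the momentum $p$. In
the convex case the other estimate comes from a one-sided bound on
second derivatives, which is false for \eqref{ham}. We use instead an
order-preserving coupling, and count how often the momentum can cross the
levels at which the optimal control changes. The example of Theorem
\ref{lower} is treated in Section 5.

In Section 6 we show that a restriction on the state dimension is
needed. For each $\gamma>1/2$ we construct a problem satisfying the
assumptions of \cite{FKS}, with finite $U$, $f(x,u)=u$ and scalar noise,
for which the error is not $O(\theta^{-\gamma})$. The running maximum in
the cost is used there to make the controller simulate a continuum of
controls.

\section{Scalar systems with max-plus additive cost}

\subsection{Preliminaries on covering numbers}

Let $U\subset[-1,1]$ be nonempty and compact. By compactness, the
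nonincreasing function $N(\delta)$ is right-continuous, so the minimum
in \eqref{scale} exists. The upper Minkowski dimension of $U$ is
\[
 D=\limsup_{\delta\to0}\frac{\log N(\delta)}{\log(1/\delta)}.
\]
It can be any number in $[0,1]$.

\begin{lem}\label{cover}
\textup{(i)} For $\theta\ge1$, $\delta_\theta$ is nonincreasing,
$\theta^{-1/3}\le\delta_\theta\le2\theta^{-1/4}$, and
$\delta_{16\theta}\le\delta_\theta/2$.

\noindent\textup{(ii)} The set $\{p\,;\,\dist(p,U)\le\delta\}$ has
Lebesgue measure at least $\delta N(\delta)$.

\noindent\textup{(iii)} Let $k$ be continuous and let $h$ be as in
\eqref{ham}. There is a nonempty set $S$ of at most $2N(\delta)$ points
such that the right derivative of $h$ has oscillation at most $\delta$
on each component of $\R\setminus S$.
\end{lem}

\begin{proof}
(i) follows from $1\le N(\delta)\le1+2/\delta$ and
$N(\delta/2)\le2N(\delta)$.

For (ii), let $u_1=\min U$ and $u_{i+1}=\inf\{u\in U\,;\,u>u_i+\delta\}$,
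as long as this set is nonempty. The intervals $[u_i,u_i+\delta]$ cover
$U$, do not overlap, and lie within distance $\delta$ of $U$.

For (iii), the right derivative of $h$ is nonincreasing with values in
$U$. The preimages of $N(\delta)$ covering intervals are therefore
intervals which cover $\R$. Let $S$ be the set of their finite
endpoints, or $\{0\}$ if there are none.
\end{proof}

\subsection{Problem formulation and main estimates}

In Sections 2--5 we assume, for some constant $L$:
\begin{enumerate}
\item[(B1)] $U\subset[-1,1]$ is nonempty and compact, and
$k:U\to[-L,L]$ is continuous.
\item[(B2)] $b,q,G:\R\to[-L,L]$ are Lipschitz with constant $L$.
\end{enumerate}
Let
\begin{equation}
\left\{
\begin{aligned}
 dX(s)&=(b(X(s))+u(s))\,ds+\theta^{-1/2}dW(s),\quad X(t)=x\in\R,\\
 Y(s)&=\int_t^s\{q(X(r))+k(u(r))\}\,dr+G(X(s)).
\end{aligned}
\right.
\label{scalar}
\end{equation}
Let $x(s),y(s)$ be defined in the same way, with $v\,ds$ in place of
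$\theta^{-1/2}dW$ and $u=\alpha[v]$. The two value functions are
\begin{align*}
 V_\theta(t,x)&=\frac1\theta\log\inf_{u(\cdot)}
   E\left[\int_t^Te^{\theta Y(s)}ds\right],\\
 V(t,x)&=\inf_{\alpha\in\Gamma(t,T)}\sup_v
   \left\{\max_{t\le s\le T}y(s)-\frac12\int_t^Tv(s)^2ds\right\}.
\end{align*}
They take the form \eqref{Vth}, \eqref{V} when the integral in
\eqref{scalar} is adjoined as a second state variable, started at $0$.
In Sections 2--5, $C$ denotes constants which depend only on $L$ and on
an upper bound for $T$. In particular they do not depend on $U$.

\begin{thm}\label{upper}
Assume \textup{(B1), (B2)}. For $\theta\ge2$, $x\in\R$ and
$0\le t\le T-1/\theta$,
\[
 |V_\theta(t,x)-V(t,x)|\le C\,\delta_\theta^2\log\theta .
\]
\end{thm}

Some restriction on $t$ is necessary, since $V_\theta\to-\infty$ as
$t\to T$.

\begin{thm}\label{lower}
Let $\varrho$ be smooth, odd and nondecreasing, with $\varrho(x)=x$ for
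$0\le x\le T+1$ and $\varrho$ constant for large $x$. Let
\begin{equation}
 b=0,\quad k(u)=\tfrac12u^2,\quad q=1-9|\varrho|,\quad G=-2|\varrho|.
\label{data}
\end{equation}
There is $\theta_0=\theta_0(T)$ such that, for every nonempty compact
$U\subset[-1,1]$ and every $\theta\ge\theta_0$,
\[
 V(0,0)-V_\theta(0,0)\ge\tfrac14T\delta_\theta^2 .
\]
\end{thm}

\begin{cor}\label{dim}
Fix $U$. The supremum of the exponents $\gamma$ such that
$V_\theta(0,0)-V(0,0)=O(\theta^{-\gamma})$ for all $L$ and all data
satisfying \textup{(B1), (B2)} is $2/(3+D)$.
\end{cor}

\begin{proof}
If $D'>D$, then $N(\delta)\le\delta^{-D'}$ for small $\delta$. Hence
$\delta_\theta\le\theta^{-1/(3+D')}$ for large $\theta$, and Theorem
\ref{upper} gives every exponent below $2/(3+D)$.

Conversely, suppose that $\gamma>0$ is valid for \eqref{data}. By
Theorem \ref{lower}, $\delta_\theta\le c\,\theta^{-\gamma/2}$ for some
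$c$ and all large $\theta$. Thus $N(\delta)\le\theta\delta^3$ at
$\delta=c\,\theta^{-\gamma/2}$, that is,
$N(\delta)=O(\delta^{3-2/\gamma})$. Therefore $D\le2/\gamma-3$.
\end{proof}

\begin{rem}
Since both theorems are uniform in $U$, the set may depend on $\theta$.
If $U$ consists of $M\ge2$ equally spaced points from $-1$ to $1$, then
$\delta_\theta^2$ is of order $\min\{(M/\theta)^{2/3},\theta^{-1/2}\}$.
We do not know whether the factor $\log\theta$ in Theorem \ref{upper}
can be removed in general.
\end{rem}

\section{Derivative with respect to the noise intensity}

Put $\eps=1/\theta$. To remove the singularity at $t=T$, we define
\begin{equation}
 w^\eps(t,x)=\eps\log\inf_{u(\cdot)}
 E\left[\int_t^Te^{Y(s)/\eps}ds+e^{Y(T)/\eps}\right].
\label{w}
\end{equation}

\begin{lem}\label{reduce}
\textup{(i)} $0\le w^\eps-V_\theta\le C\eps\log(1/\eps)$ for
$\eps\le1/2$ and $t\le T-\eps$.

\noindent\textup{(ii)} If $b,q,G,k$ are changed by at most $\eta$ in the
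sup norm, then $w^\eps$, $V_\theta$ and $V$ change by at most $C\eta$.

\noindent\textup{(iii)} $w^\eps(t,x)\to V(t,x)$ as $\eps\to0$, for
$0\le t<T$.
\end{lem}

\begin{proof}
For $T-\eps\le s\le T$ we have
\[
 |Y(s)-Y(T-\eps)|\le C\eps+L\sqrt\eps\,|W(s)-W(T-\eps)|.
\]
By conditioning at time $T-\eps$, the ratio of $Ee^{Y(s)/\eps}$ to
$Ee^{Y(T-\eps)/\eps}$ lies in $[1/C,C]$. Hence
$Ee^{Y(T)/\eps}\le C\eps^{-1}E\int_t^Te^{Y(s)/\eps}ds$, which gives (i).

For a fixed control and a fixed noise or disturbance, Gronwall's
inequality shows that $Y$ and $y$ change by at most $C\eta$. This gives
(ii).

By (ii), it suffices to prove (iii) for smooth data. The adjoined state
stays in $[-2LT,2LT]$, so the cost may be truncated outside this range.
Then \eqref{limit} and (i) apply. The time $t=0$ is included because the
data do not depend on time.
\end{proof}

Theorem \ref{upper} will be obtained by summing the following estimate.

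\begin{prop}\label{step}
Let $\eps_0\le1/2$, $\Lambda=\log(1/\eps_0)$, $\eps_0^{1/3}\le\delta\le1$
and $N=N(\delta)$. Then
\[
 |w^{\eps_0}-w^{\eps_0/2}|\le
 C\left(\delta^2+\frac{\eps_0N\Lambda^{3/2}}{\delta}\right)
 \quad\text{on }[0,T]\times\R .
\]
\end{prop}

From here through Section 4.2 we fix $\eps_0$ and $\delta$, and let
$\eps\in[\eps_0/2,\eps_0]$. By shifting time, it is enough to prove the
estimate at a point $(0,x_0)$.

We mollify $b,q,G$ with a kernel of width $\eps_0$, supported in
$[-\eps_0,\eps_0]$. This changes $w^\eps$ by at most $C\eps_0$, and gives
$|G''|\le C/\eps$. By standard results on uniformly parabolic dynamic
programming equations \cite[Chapter IV]{FS}, $w=w^\eps$ is the bounded
classical solution of
\begin{equation}
\begin{gathered}
 w_t+\frac\eps2w_{xx}+\frac12w_x^2+bw_x+h(w_x)+q
 +\eps e^{(G-w)/\eps}=0,\\
 w(T,\cdot)=G.
\end{gathered}
\label{pde}
\end{equation}
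We next mollify $h$ in \eqref{pde} with the same kernel. By the
comparison principle, this too changes $w$ by at most $C\eps_0$. We keep
the notation $w,h$. Now $w$ is smooth in $(t,x,\eps)$, with bounded
derivatives. Let $S$ be the set in Lemma \ref{cover} (iii), and put
$O=\{p\,;\,\dist(p,S)>\delta\}$. Since $\eps_0\le\delta$,
\begin{equation}
 |h'|\le1,\ \text{ and $h'$ has oscillation at most $\delta$ on each
 component of }O.
\label{osc}
\end{equation}
We use the notation
\[
 p=w_x,\quad\kappa=e^{(G-w)/\eps},\quad\beta=p+b+h'(p),\quad
 \mathcal L=\partial_t+\beta\partial_x+\frac\eps2\partial_{xx}.
\]
Differentiation of \eqref{pde} in $x$, $t$ and $\eps$ gives
\begin{gather}
 \mathcal Lp=\kappa(p-G')-b'p-q',\qquad(\mathcal L-\kappa)w_t=0,
 \label{eqp}\\
 (\mathcal L-\kappa)\partial_\eps w
 =-\tfrac12p_x-\kappa(1-\log\kappa),\qquad\partial_\eps w(T,\cdot)=0.
 \label{eqe}
\end{gather}

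\begin{lem}\label{apriori}
$|p|+|\beta|\le C$ and $\kappa+|p_x|\le C/\eps$.
\end{lem}

\begin{proof}
The Feynman--Kac formula for \eqref{eqp} gives $|p|\le L(1+T)e^{LT}$.
It also gives $|w_t|\le\sup|w_t(T,\cdot)|\le C$. For a large constant
$C_1$, the function $G-\eps\log(C_1/\eps)$ is a subsolution of
\eqref{pde}, so $\kappa\le C_1/\eps$. The bound on $p_x$ now follows
from \eqref{pde}.
\end{proof}

Let $m_0$ be the Gaussian density with mean $x_0$ and variance
$\eps_0^2$, and let $m$ solve the adjoint equation
\begin{equation}
 m_t+(\beta m)_x-\frac\eps2m_{xx}+\kappa m=0,\qquad m(0,\cdot)=m_0.
\label{adj}
\end{equation}
It is the density of the diffusion with generator
$\beta\partial_x+\frac\eps2\partial_{xx}$ killed at rate $\kappa$. It is
smooth and positive, and it has Gaussian decay in $x$ together with its
derivatives. We write $\iint$ for the integral over $[0,T]\times\R$.
Then $\int m\,dx\le1$ and $\iint\kappa m\le1$.

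\begin{lem}\label{adjoint}
\textup{(i)} $m\le C/\eps$ and $\int\sqrt m\,dx\le C$.

\noindent\textup{(ii)} For every continuous $g\ge0$,
\[
 \eps\iint g(p)p_x^2\,m\le C\int_\R g(r)\,dr.
\]
In particular $\eps\iint p_x^2\,m\le C$.

\noindent\textup{(iii)} With $I=\eps\iint p_x\,m$,
\[
 \left|\eps\int\partial_\eps w(0,x)m_0(x)\,dx-\frac I2\right|
 \le C\eps\Lambda .
\]
\end{lem}

\begin{proof}
(i) Apply Duhamel's formula for the heat equation on $[t-r,t]$, where
$r=\min\{t,c\eps\}$, and discard the term $-\kappa m$. The free term is
at most $\sup m_0$ if $r=t$, and at most $(\eps r)^{-1/2}$ otherwise.
The drift term is at most $C\sqrt{r/\eps}\,\sup m$. For small $c$ this
is at most $\frac12\sup m$, and the first bound follows. Since $\beta$
is bounded, $\int(1+(x-x_0)^2)m\,dx\le C$. The Cauchy--Schwarz
inequality gives the second bound.

(ii) We may suppose that $\int g=1$. Let $\psi''=g$ and
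$\psi(0)=\psi'(0)=0$. Then $|\psi'|\le1$, $|\psi(p)|\le C$, and
\[
 \frac d{dt}\int\psi(p)m\,dx=
 \int\left\{\frac\eps2g(p)p_x^2+\psi'(p)\mathcal Lp-\kappa\psi(p)\right\}
 m\,dx .
\]
Integrate in $t$ and use $|\mathcal Lp|\le C(1+\kappa)$. The last
assertion holds because $p$ is bounded.

(iii) By \eqref{eqe} and \eqref{adj},
\[
 \int\partial_\eps w(0,x)m_0\,dx
 =\iint\left\{\tfrac12p_x+\kappa(1-\log\kappa)\right\}m .
\]
By Lemma \ref{apriori}, $\kappa|1-\log\kappa|\le1+C\Lambda\kappa$.
\end{proof}

\section{Proof of the error estimate}

Lemma \ref{adjoint} (ii) alone gives $|I|\le C\sqrt\eps$, which is the
classical rate. We improve this separately for each sign.

\subsection{Estimate from above by localized entropy}

\begin{prop}\label{above}
$I\le C(\delta^2+\eps N\Lambda/\delta)$.
\end{prop}

\begin{proof}
Choose a smooth $\varphi:\R\to[0,1]$ which is $0$ where
$\dist(\cdot,S)\le2\delta$ and $1$ where $\dist(\cdot,S)\ge3\delta$,
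with $|\varphi'|\le C/\delta$ and $|\varphi''|\le C/\delta^2$. We shall
first show that
\begin{equation}
 \mathcal D:=\iint\varphi(p)\left\{\beta_xm+\frac\eps2\frac{m_x^2}m\right\}
 \le\frac{CN\Lambda}\delta .
\label{D}
\end{equation}
By \eqref{adj}, the function $F=m\log m$ satisfies
\[
 F_t+(\beta F)_x-\frac\eps2F_{xx}
 =-\beta_xm-\frac\eps2\frac{m_x^2}m-\kappa(m+F).
\]
Multiply by $\varphi(p)$ and integrate by parts. This is justified by a
cutoff in $x$, whose derivatives multiply only $F$ times bounded
functions. We obtain
\[
 \mathcal D\le2\sup_t\int|F|\,dx+\iint Q|F|,\qquad
 Q=|\mathcal L(\varphi(p))|+\kappa .
\]
From \eqref{eqp},
\[
 Q\le\frac{C(1+\kappa)}\delta+\frac\eps2|\varphi''(p)|p_x^2 .
\]
Since $\int|\varphi''|\le CN/\delta$, Lemma \ref{adjoint} (ii) gives
$\iint Qm\le CN/\delta$. Lemma \ref{apriori} gives
$Q\le C/(\eps\delta^2)\le C\eps^{-2}$. Considering the cases
$\eps^8\le m\le C/\eps$ and $m<\eps^8$, we have
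\[
 |F|\le C\Lambda m+4\eps^2\sqrt m .
\]
These bounds and Lemma \ref{adjoint} (i) prove \eqref{D}.

We next pass from $\beta_x$ to $p_x$. By \eqref{osc} there is a locally
constant function $\bar u$ on $O$ with $|\bar u-h'|\le\delta$. Define
smooth functions on $\R$ by
\[
 g=\varphi\,(\bar u-h'),\qquad\chi=1-\varphi-\varphi'\,(\bar u-h'),
\]
the products being zero off $O$. Then $|g|\le\delta\varphi$,
$|\chi|\le C$, and $\chi$ vanishes where $\dist(\cdot,S)\ge3\delta$.
Moreover $\varphi(1+h'')+g'+\chi=1$. Since $\beta_x=(1+h''(p))p_x+b'$,
\[
 p_x=\varphi(p)(\beta_x-b')+(g(p))_x+\chi(p)p_x .
\]
Multiply by $\eps m$ and integrate. The second term contributes
\[
 -\eps\iint g(p)m_x\le\frac{\eps^2}2\iint\varphi(p)\frac{m_x^2}m
 +\frac T2\delta^2 .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{adjoint} (ii), the
third term contributes at most
\[
 C\left(\eps\int\chi^2\right)^{1/2}\le C\sqrt{\eps N\delta}
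 \le C\left(\delta^2+\frac{\eps N}\delta\right).
\]
Therefore $I\le\eps\mathcal D+C(\delta^2+\eps N/\delta)$, and \eqref{D}
completes the proof.
\end{proof}

\subsection{Estimate from below by monotone coupling}

\begin{prop}\label{below}
$I\ge-C(\delta^2+\eps N\Lambda^{3/2}/\delta)$.
\end{prop}

We need some preparation. In this subsection $X$ denotes the solution of
\[
 dX_t=\beta(t,X_t)\,dt+\sqrt\eps\,dW_t,
\]
where $X_0$ has density $m_0$. Let $\mathbf e$ be an exponential random
variable of mean one, with $X_0,W,\mathbf e$ independent. Let $\zeta$ be
the first time at which $\int_0^t\kappa(r,X_r)dr$ reaches $\mathbf e$,
with $\zeta=\infty$ if there is none. Define the momentum process
\[
 P_t=\begin{cases}p(t,X_t),&t<\zeta,\\G'(X_\zeta),&t\ge\zeta.\end{cases}
\]
We use the filtration generated by $X_0$, $W$ and $1_{\{\zeta\le t\}}$.
The compensator of the jump at $\zeta$ cancels the term $\kappa(p-G')$
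in \eqref{eqp}. Hence
\begin{equation}
 dP_t=a_t\,dt+\sqrt\eps\,p_x(t,X_t)1_{\{t<\zeta\}}dW_t+dM_t,
 \qquad|P_t|+|a_t|\le C,
\label{semi}
\end{equation}
where $M$ is a purely discontinuous square-integrable martingale.

Put $\tau=\eps/\delta^2$, and note that $\tau\le\delta$. For
$0\le s\le T-\tau$, let
\begin{gather*}
 \omega_s=\sup_{s\le t\le s+\tau}|P_t-P_s|,\\
 \Omega_s=\omega_s1_{\{\omega_s\ge\delta,\ \dist(P_s,S)\le2\omega_s\}}
 +1_{\{s<\zeta\le s+\tau\}}.
\end{gather*}

\begin{lem}\label{cross}
If $\tau\le T$, then $\int_0^{T-\tau}E\,\Omega_s\,ds\le C\tau N\Lambda$.
\end{lem}

\begin{proof}
Let $\mathcal N$ be the number of upcrossings by $P$ of a fixed interval
of length $r$. The proof of Doob's upcrossing inequality gives a
predictable $\{0,1\}$-valued process $\xi$ with
$r\mathcal N\le\int_0^T\xi\,dP+C$. By \eqref{semi},
$E\mathcal N\le C/r$. The same holds for downcrossings.

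Fix $s_0\in[0,\tau)$, and consider the nonoverlapping time intervals
$[s,s+\tau]\subset[0,T]$ with $s=s_0+j\tau$. Suppose that
$y\le\omega_s<2y$ and $|P_s-z|\le2\omega_s$ for some $z\in S$. Then
during $[s,s+\tau]$ the process $P$ crosses one of the intervals
\[
 [z+iy/4,\ z+(i+1)y/4],\qquad|i|\le24 .
\]
The expected number of such $s$ is thus at most $CN/y$, and each has
$\omega_s<2y$. We sum over $y=\delta,2\delta,4\delta,\dots$. Since $P$
is bounded, at most $C\Lambda$ values of $y$ occur. The time $\zeta$
falls in at most one of the intervals $(s,s+\tau]$. Hence
$\sum_jE\,\Omega_{s_0+j\tau}\le CN\Lambda$. It remains to integrate in
$s_0$.
\end{proof}

\begin{proof}[Proof of Proposition \textup{\ref{below}}]
Let $J(t)=\int p_xm\,dx=E[p_x(t,X_t)1_{\{t<\zeta\}}]$, so that
$I=\eps\int_0^TJ\,dt$. By Lemma \ref{adjoint} (ii), the integral of
$\eps|J|$ over a set of measure at most $2\tau$ is at most
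$C\sqrt{\eps\tau}=C\eps/\delta$. We may therefore assume $T>2\tau$.

Set
\[
 Z_s=W_{s+\tau}-W_s,\qquad B_s=\frac1\tau\int_s^{s+\tau}P_t\,dt .
\]
By \eqref{semi} and the orthogonality of $M$ and $W$,
\[
 E[B_sZ_s]=\sqrt\eps\int_s^{s+\tau}\left(1-\frac{t-s}\tau\right)J(t)\,dt
 +O(\tau^{3/2}).
\]
Integrate over $0\le s\le T-\tau$. The resulting weight of $J(t)$ equals
$\tau/2$ on $[\tau,T-\tau]$, and lies in $[0,\tau/2]$ elsewhere. Thus
\begin{equation}
 I\ge\frac{2\sqrt\eps}\tau\int_0^{T-\tau}E[B_sZ_s]\,ds-\frac{C\eps}\delta.
\label{window}
\end{equation}

Fix $s$, and drop it from the notation for $Z,B,\omega,\Omega$. Let
$\tilde Z$ be a copy of $Z$, independent of everything else. Define
\[
 \tilde W_t=W_t+\frac{(t-s)^+}\tau(\tilde Z-Z),\qquad0\le t\le s+\tau .
\]
By the Brownian bridge decomposition, $\tilde W$ is a Brownian motion
independent of $Z$. Construct
$\tilde X,\tilde\zeta,\tilde P,\tilde B,\tilde\omega,\tilde\Omega$ from
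$(X_0,\tilde W,\mathbf e)$. With $\Delta=Z-\tilde Z$, we have
\begin{equation}
 E[BZ]=\tfrac12E[(B-\tilde B)\Delta].
\label{sym}
\end{equation}
The two copies agree up to time $s$, and afterwards
\begin{equation}
 \frac d{dt}(X_t-\tilde X_t)=\beta(t,X_t)-\beta(t,\tilde X_t)
 +\frac{\sqrt\eps\,\Delta}\tau .
\label{diff}
\end{equation}
Since $\beta$ is bounded by $C$ and Lipschitz in $x$, it follows that
\begin{equation}
 (X_t-\tilde X_t)\Delta\ge0,\quad
 |X_t-\tilde X_t|\le C\tau+\sqrt\eps\,|\Delta|,\qquad s\le t\le s+\tau .
\label{order}
\end{equation}

We claim that
\begin{equation}
 (B-\tilde B)\Delta\ge-C|\Delta|
 \left(\delta+\frac{\sqrt\eps\,|\Delta|}\tau+\Omega+\tilde\Omega\right).
\label{claim}
\end{equation}
If $\zeta\le s$, then $B=\tilde B$. If $\zeta$ or $\tilde\zeta$ lies in
$(s,s+\tau]$, then $\Omega+\tilde\Omega\ge1$ and $|B-\tilde B|\le C$.
Suppose now that both exceed $s+\tau$. Let
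$\omega^*=\max\{\omega,\tilde\omega\}$, so that
$|B-\tilde B|\le2\omega^*$. If $\omega^*<\delta$ or
$\dist(P_s,S)\le2\omega^*$, then
$\omega^*\le\delta+\Omega+\tilde\Omega$, and \eqref{claim} holds.

In the remaining case, $\dist(P_s,S)>\omega^*+\delta$. Then $P$ and
$\tilde P$ stay in one component of $O$ during $[s,s+\tau]$, and
$|h'(P_t)-h'(\tilde P_t)|\le\delta$ by \eqref{osc}. Integrating
\eqref{diff}, we get
\begin{multline*}
 B-\tilde B=\frac{X_{s+\tau}-\tilde X_{s+\tau}}\tau
 -\frac{\sqrt\eps\,\Delta}\tau\\
 -\frac1\tau\int_s^{s+\tau}
 \{h'(P_t)-h'(\tilde P_t)+b(X_t)-b(\tilde X_t)\}\,dt .
\end{multline*}
Multiply by $\Delta$, and use \eqref{order} and $\tau\le\delta\le1$.
This proves \eqref{claim}.

Now $\Delta$ is Gaussian with variance $2\tau$, and $\Omega\le C$.
Splitting at $|\Delta|=2\sqrt{\tau\Lambda}$ gives
\[
 E[|\Delta|(\Omega+\tilde\Omega)]\le
 C\sqrt{\tau\Lambda}\,E\,\Omega+C\eps_0\sqrt\tau .
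\]
Since $\sqrt{\eps/\tau}=\delta$ and $\eps_0\le\delta$, \eqref{sym} and
\eqref{claim} imply
\[
 E[B_sZ_s]\ge-C\sqrt\tau\,(\delta+\sqrt\Lambda\,E\,\Omega_s).
\]
We insert this in \eqref{window} and apply Lemma \ref{cross}. The result
is
\[
 I\ge-C\delta\sqrt{\eps/\tau}-C\sqrt{\eps\tau}\,N\Lambda^{3/2}
 =-C\left(\delta^2+\frac{\eps N\Lambda^{3/2}}\delta\right).\qedhere
\]
\end{proof}

\subsection{Summation over scales}

\begin{proof}[Proof of Proposition \textup{\ref{step}}]
Combine Lemma \ref{adjoint} (iii) with Propositions \ref{above} and
\ref{below}, and integrate over $\eps\in[\eps_0/2,\eps_0]$. This gives
the stated bound for $\int(w^{\eps_0}-w^{\eps_0/2})(0,x)m_0(x)dx$. Since
$|w_x|\le C$, this integral differs from the value at $x_0$ by at most
$C\eps_0$. The mollifications also cost at most $C\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{upper}}]
We may assume that $\theta$ exceeds an absolute constant, since
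$|V_\theta|+|V|\le C$ for $t\le T-1/\theta$. Apply Proposition
\ref{step} with $\eps_0=1/\theta$ and
$\delta=\delta_\theta\sqrt{\log\theta}$. This is allowed by Lemma
\ref{cover} (i). Since $N(\delta)\le\theta\delta_\theta^3$,
\[
 |w^{1/\theta}-w^{1/(2\theta)}|\le C\delta_\theta^2\log\theta .
\]
Sum this over $\theta,2\theta,4\theta,\dots$, using
$\delta_{16\theta}\le\delta_\theta/2$ and Lemma \ref{reduce} (iii). We
obtain $|w^{1/\theta}-V|\le C\delta_\theta^2\log\theta$. Lemma
\ref{reduce} (i) finishes the proof, because
$1/\theta\le\delta_\theta^2$.
\end{proof}

\begin{rem}
If the exponential term is dropped from \eqref{pde}, the proof applies
with $\kappa=0$. Hence the bound $C\delta_\theta^2\log\theta$ also holds
for the vanishing viscosity limit of the Cauchy problem with Hamiltonian
\eqref{ham}, under (B1), (B2).
\end{rem}

\section{Example for an arbitrary control set}

For the data \eqref{data},
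\[
 H(p):=\tfrac12p^2+h(p)=\tfrac12\dist(p,-U)^2 .
\]
The gradient of a viscous profile can change slowly only while it is
near $-U$. Covering numbers enter through the width of such a profile.
When $U=\{0\}$, the exponent $2/3$ comes from the classical scaling of
the Laplace transform of $\int|W|\,ds$ \cite{Kac}.

\begin{proof}[Proof of Theorem \textup{\ref{lower}}]
We shall first show that $V(0,0)\ge T$. Let $\alpha\in\Gamma(0,T)$ and
$0<\eta<1$. Since $\alpha$ is nonanticipative, we can define $v$
successively on intervals of length $\eta$ by
\[
 v=0\text{ on }[0,\eta),\qquad v(s)=-\alpha[v](s-\eta)\text{ for }s\ge\eta.
\]
Then $|x(s)|\le\eta$ and $\int_0^Tv^2\le\int_0^T\alpha[v]^2$. Hence
$y(T)-\frac12\int_0^Tv^2\ge T-(9T+2)\eta$. Since $\alpha$ and $\eta$ are
arbitrary, $V(0,0)\ge T$.

Next let $\delta=\delta_\theta/2$ and $\ell=\delta^2/6$, with $\theta$ so
large that $\delta\le1/2$. By \eqref{scale}, $\eps N(\delta)>\delta^3$.
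Put $p_+=\max(-U)+\delta$ and $p_-=\min(-U)-\delta$, and solve
\[
 \frac\eps2\phi''=-\delta^2-H(\phi'),\qquad\phi'(-\ell)=p_+ .
\]
By Lemma \ref{cover} (ii), the interval over which $\phi'$ decreases
from $p_+$ to $p_-$ has length
\[
 \frac\eps2\int_{p_-}^{p_+}\frac{dp}{\delta^2+H(p)}
 \ge\frac\eps2\cdot\frac{\delta N(\delta)}{\frac32\delta^2}
 >\frac{\delta^2}3=2\ell .
\]
We keep this solution on $[-\ell,\ell]$, normalized by $\phi(0)=0$. We
extend it continuously, with slope $p_+$ on the left and slope $p_-$ on
the right. Then $\phi$ is concave and $|\phi'|\le2$. For $|x|>\ell$ we
have $H(\phi')=\delta^2/2$ and $q\le1-\frac32\delta^2$. Therefore
\begin{equation}
 \frac\eps2\phi''+H(\phi')+q\le1-\delta^2,\qquad x\ne\pm\ell .
\label{super}
\end{equation}

Let $\underline u(x)$ be the least point of $U$ nearest to $-\phi'(x+)$.
The equation $dX=\underline u(X)ds+\sqrt\eps\,dW$, $X(0)=0$, has a strong
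solution \cite{Zv}. Apply the It\^o--Tanaka formula to $\phi(X)$. The
local time term at $\ell$ is nonpositive, so \eqref{super} gives
\begin{multline*}
 \int_0^s\left\{q(X)+\tfrac12\underline u(X)^2\right\}dr+\phi(X(s))\\
 \le(1-\delta^2)s+\sqrt\eps\int_0^s\phi'(X)\,dW
 -\frac12\int_0^s\phi'(X)^2dr .
\end{multline*}
After multiplication by $\theta$, the last two terms form the logarithm
of a martingale of mean one. Also
$e^{\theta G}\le e^{\theta\phi}+e^{-2\theta(T+1)}$ and $q+k\le\frac32$.
Hence $Ee^{\theta Y(s)}\le e^{\theta(1-\delta^2)s}+1$, and
\[
 e^{\theta V_\theta(0,0)}\le
 \frac{e^{\theta(1-\delta^2)T}}{\theta(1-\delta^2)}+T
 \le e^{\theta(1-\delta^2)T}
\]
for $\theta\ge\theta_0(T)$. Thus
$V_\theta(0,0)\le T-\frac14T\delta_\theta^2$.
\end{proof}

\begin{rem}
The corners of $q$ and $G$ can be absorbed into the control. Adjoin a
second control $u'\in\{-1,1\}$, and replace $-|\varrho(x)|$ by
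$u'\varrho(x)$. This does not change $V_\theta$ and does not decrease
$V$. So the same lower bound holds for a problem with $C^\infty$ data
satisfying the assumptions of \cite{FKS}, with control set
$U\times\{-1,1\}$.
\end{rem}

\section{Finite control sets in higher dimensions}

We return to the general problem \eqref{sde}--\eqref{V}, with $T=1$.

\begin{thm}\label{high}
Let $\gamma>1/2$. There exist $n$, a finite set $U\subset\R^n$ and a
bounded $C^1$ function $l=l(x)$ with bounded gradient, with the following
property. For $f(x,u)=u$ and $\sigma=(1,0,\dots,0)^T$, there are
$\theta_i\to\infty$ and $x_i\to0$ such that
\[
 V_{\theta_i}(0,x_i)-V(0,x_i)\ge\theta_i^{-\gamma}.
\]
\end{thm}

The proof simulates a tracking problem with quadratic control cost and a
very fine set of velocities. The state of that problem is stored in two
registers, one of which is held fixed while the other is rewritten. This
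device is borrowed from the simulation of machines by differential
equations \cite{Br}. Here it is the running maximum which forces the
controller to obey the rules.

\begin{proof}
Fix an integer $a\ge2$ with $(a+3)/(2a+2)<\gamma$. Constants in this
proof depend only on $a$. For a large integer $R$, put
\[
 \lambda=R^{-2},\quad\tau=R^{-a},\quad\rho=R^{-a-1},\quad
 \eps=1/\theta=\rho^2 .
\]
We first construct a cost $l_R$ for this one value of $\theta$.

\medskip\noindent\textit{Step 1: the system and the cost.}
A \emph{move} is a transition
\[
 (y,z)\mapsto(y+\tau\mu,\ z+\tfrac12\tau\mu^2),\qquad
 \mu\in\lambda\tau\mathbb Z,\quad|\mu|\le\lambda .
\]
Let $\Xi$ be the set of pairs reachable from $(0,0)$ in at most $1/\tau$
moves. Such pairs have $y\in\lambda\tau^2\mathbb Z\cap[-\lambda,\lambda]$
and $z\in\frac12\lambda^2\tau^3\mathbb Z\cap[0,\frac12\lambda^2]$, so
there are at most $6R^{5a}$ of them. Let $K=5a+1$. The grid
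$(3\rho\mathbb Z)^K\cap[0,\tau]^K$ has at least $(R/3)^K$ points. For
large $R$ we can therefore choose an injection $\pi$ of $\Xi$ into this
grid with $\pi(0,0)=0$. The \emph{code} of $\xi=(y,z)$ is
\[
 \iota(\xi)=(y,\ z/\lambda,\ \pi(\xi))\in\R^{K+2}.
\]
Distances are taken in the maximum norm. Distinct codes are at least
$3\rho$ apart.

The state is $(x,c,A^0,A^1)\in\R\times\R\times\R^{K+2}\times\R^{K+2}$,
started at the origin. The control set is
$\{0\}\times\{1\}\times\{-1,0,1\}^{2K+4}$. Thus $x$ is driven only by the
noise or disturbance, $c$ is a clock, and the controller moves the
registers $A=(A^0,A^1)$. Upper indices are read modulo $2$.

Let $t_j=j\tau$ and $I_j=[t_j,t_{j+1}]$. Let $d_j(A)$ be the distance
from $A^j$ to the set of codes. Let $e_j(A)$ be the distance from
$(A^{j-1},A^j)$ to the set of pairs $(\iota(\xi),\iota(\xi'))$ such that
$\xi\mapsto\xi'$ is a move. Define
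\begin{gather*}
 \Pi=\max\Big\{\max_{0\le j<1/\tau}\big(d_j(A)-\dist(c,I_j)\big),\
 \max_{0<j<1/\tau}\big(e_j(A)-|c-t_j|\big)\Big\},\\
 l_R=\lambda\max_{i=0,1}\big\{A^i_2+|x-A^i_1|\big\}+3\lambda\Pi
\end{gather*}
on the box $|x|\le1$, $0\le c\le1$, $|A|\le1$. Note that $\Pi\ge0$ there.
Extend $l_R$ by projecting each coordinate onto the box. Only the
coordinate $x$ can leave the box by time $1$. The sup norm and the
Lipschitz constant of $l_R$ are at most $C\lambda$.

\medskip\noindent\textit{Step 2: the max-plus value.}
Let $\nu_j$ be the mean of $v$ over $I_{j-1}$, with $\nu_0=0$. Let
$\mu_j$ be obtained by projecting $\nu_j$ onto $[-\lambda,\lambda]$ and
rounding toward $0$ in $\lambda\tau\mathbb Z$. Considering the cases
$|\nu_j|\le\lambda$ and $|\nu_j|>\lambda$, we see that
\begin{equation}
 \tfrac12\mu_j^2+\lambda|\nu_j-\mu_j|\le\tfrac12\nu_j^2+\lambda^2\tau .
\label{round}
\end{equation}
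Let $\xi_{-1}=\xi_0=(0,0)$, and let $\xi_{j+1}=(y_{j+1},z_{j+1})$ result
from $\xi_j$ by the move with velocity $\mu_j$. It is known at time
$t_j$.

During $I_j$ the controller holds $A^j$ at $\iota(\xi_j)$, and takes
$A^{j+1}$ from $\iota(\xi_{j-1})$ to $\iota(\xi_{j+1})$. Each coordinate
travels at unit speed and then rests. This is possible because the two
codes are within distance $\tau$. We obtain a strategy in $\Gamma(0,1)$.
Along it, $d_j=0$ on $I_j$ and $e_j=0$ at $t_j$. Since $A$ has speed at
most one, $\Pi=0$ at all times.

By \eqref{round} and Jensen's inequality,
\[
 z_{j+1}+\lambda|x(t_j)-y_{j+1}|\le\frac12\int_0^{t_j}v^2+\lambda^2\tau .
\]
For $t\in I_j$ we have
$\lambda|x(t)-x(t_j)|\le\frac12\int_{t_j}^tv^2+\frac12\lambda^2\tau$.
Also the first two coordinates of both registers are within
$2\lambda\tau$ of those of $\iota(\xi_{j+1})$. Projecting $x$ onto
$[-1,1]$ does not increase $|x-A^i_1|$. Hence
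$l_R\le\frac12\int_0^tv^2+6\lambda^2\tau$ at each time $t$, and
\begin{equation}
 V(0,0)\le6\lambda^2\tau .
\label{Vsmall}
\end{equation}

\medskip\noindent\textit{Step 3: the risk-sensitive value.}
Take any control. The first coordinate is $X=\sqrt\eps\,W$. Let $\zeta$
be the first time at which $\Pi=\rho$ or $|X|=1$ or $t=1-\eps$. For
$t_j\le\zeta$, the register $A^j$ stays within $\rho$ of the set of codes
on $I_j\cap[0,\zeta]$. By continuity it stays within $\rho$ of a single
code $\iota(\xi_j)$, where $\xi_j=(y_j,z_j)$ is known at time $t_j$ and
$\xi_0=(0,0)$. For $j\ge1$ we have $e_j\le\rho$ at $t_j$, so
$\xi_{j-1}\mapsto\xi_j$ is a move.

For $t\in[t_j,t_{j+1})$, let $\mu(t)$ be the velocity of this move, with
$\mu=0$ on $[0,t_1)$. This process is adapted. Put $y(t)=\int_0^t\mu$
and $z(t)=\frac12\int_0^t\mu^2$. On $I_j\cap[0,\zeta]$ we have
$|y(t)-y_j|\le\lambda\tau$, $z(t)\le z_j$ and
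$|A^j-\iota(\xi_j)|\le\Pi$. Therefore
\begin{equation}
 l_R\ge z(t)+\lambda|X(t)-y(t)|+\lambda\Pi-\lambda^2\tau,
 \qquad t\le\zeta .
\label{lR}
\end{equation}

Let $\psi(t,r)=\lambda E|r+\sqrt\eps\,W(1-\eps-t)|$. It solves
$\psi_t+\frac\eps2\psi_{rr}=0$, and
\begin{equation}
 \psi(1-\eps,r)=\lambda|r|,\qquad\psi(t,r)\le\lambda\sqrt{r^2+\eps}.
\label{heat}
\end{equation}
Set $\Phi(t)=z(t)+\psi(t,X(t)-y(t))$. By It\^o's formula, the drift of
$e^{\theta\Phi}$ is
$\frac\theta2(\mu-\psi_r)^2e^{\theta\Phi}\ge0$. Since $\Phi$ is bounded
up to time $\zeta$, for large $R$ we get
\[
 Ee^{\theta\Phi(\zeta)}\ge e^{\theta\psi(0,0)},\qquad
 \psi(0,0)=\lambda\rho\sqrt{2(1-\eps)/\pi}\ge\tfrac34\lambda\rho .
\]
At time $\zeta$, either $\Pi=\sqrt\eps$, or $|X-y|\ge\frac12$, or
$\zeta=1-\eps$. In each case \eqref{heat} gives
$\psi\le\lambda|X-y|+\lambda\Pi+\eps$. By \eqref{lR},
$l_R\ge\Phi-\lambda^2\tau-\eps$ at time $\zeta$.

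During $[\zeta,\zeta+\eps]$ the cost changes by at most
$C\eps+C\sqrt\eps\,|W(t)-W(\zeta)|$. Keeping only this part of the
integral in \eqref{Vth}, we find
\begin{equation}
 V_\theta(0,0)\ge\tfrac34\lambda\rho-\lambda^2\tau-C\eps\log\theta .
\label{Vlarge}
\end{equation}

\medskip\noindent\textit{Step 4: a single cost.}
Mollify $l_R$ so that it becomes smooth and changes by at most $\eps$.
We have $\lambda\rho=R^{-a-3}$, $\lambda^2\tau=R^{-a-4}$ and
$\eps\le R^{-a-4}$. Thus \eqref{Vsmall} and \eqref{Vlarge} give, for
large $R$,
\[
 V_\theta(0,0)-V(0,0)\ge\tfrac12R^{-a-3}
 =\tfrac12\theta^{-(a+3)/(2a+2)}\ge\theta^{-\gamma}.
\]
Neither the dimension nor the control set depends on $R$. Add one more
state coordinate $\eta$, with velocity $0$. Choose smooth functions
$\chi_i:\R\to[0,1]$ with disjoint supports, $\chi_i(1/i)=1$ and
$|\chi_i'|\le Ci^2$. For a large $i_0$, let
\[
 l=\sum_{i\ge i_0}\chi_i(\eta)\,l_{2^i}.
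\]
The $i$-th term has $C^1$ norm at most $Ci^24^{-i}$, so $l$ is bounded
and $C^1$ with bounded gradient. If the system starts at
$x_i=(0,\dots,0,1/i)$, only $l_{2^i}$ is seen. The theorem follows with
$\theta_i=2^{i(2a+2)}$.
\end{proof}

\begin{rem}
The example has dimension $n=10a+9$, its noise is degenerate, and its
cost is shown only to be $C^1$. It does not decide the best exponent for
a finite control set in a fixed higher dimension, or for $C^2$ data.
\end{rem}

\end{document}
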